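# The VC Dimension of k-fold Union to Within o(k)

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each fixed $d\ge2$, the largest VC dimension of the $k$-fold union or intersection of a concept class of VC dimension at most $d$ is shown to be
$$(d-1)k\log_2k+dk\log_2\log_2k+k\log_2\frac{e(d-1)^d}{2^d\,d!}+o(k)$$
as $k\to\infty$. This is $dk+o(k)$ less than the bound obtained by counting concepts.

**Keywords:** VC dimension, unions of concepts, intersections of concepts, probabilistic method, entropy

## 1 Concept Classes and Shattering

A **concept class** $\mathcal C$ over $X$ is a family of subsets of $X$, called **concepts**. The **trace** of a concept $c$ on $Y\subseteq X$ is $c\cap Y$, and $Y$ is **shattered** if each of its subsets is a trace. The **VC dimension** of $\mathcal C$ [18] is the supremum of the sizes of the shattered sets. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

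## 2 k-fold Unions

The **$k$-fold union** $\mathcal C^k_\cup$ consists of the sets $c_1\cup\dots\cup c_k$ with all $c_i\in\mathcal C$, repetitions allowed. Let $f(d,k)$ be the largest VC dimension of $\mathcal C^k_\cup$ over all classes $\mathcal C$ of VC dimension at most $d$.

Blumer *et al.* [3] prove $f(d,k)\le2dk\log(3k)$, and van der Vaart and Wellner [17] give other explicit bounds of this order. Following work of Reyzin [13], Eisenstat and Angluin [6] prove $f(d,k)=\Omega(dk\log k)$ for $d\ge5$ and observe that $f(1,k)=k$. Eisenstat [5] extends their lower bound to $d\ge2$. Csikós, Mustafa and Kupavskii [4] attain the same order with halfspaces in dimension at least 4.

These results determine $f(d,k)$ up to a constant factor. For fixed $d$, we determine its first three terms.

**Theorem 1.** *Fix $d\ge2$ and let $\beta_d:=\log\dfrac{e(d-1)^d}{2^d\,d!}$. As $k\to\infty$,*
$$f(d,k)=(d-1)k\log k+dk\log\log k+\beta_dk+o(k).$$

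For example, $f(2,k)=k\log k+2k\log\log k-(3-\log e)k+o(k)$.

A class of VC dimension $d$ on $N$ points has at most $\Phi_d(N):=\sum_{i\le d}\binom Ni$ concepts [14]. Counting collections of at most $k$ concepts gives the upper bound of Theorem 1 with $\beta_d+d$ in place of $\beta_d$. Thus both halves of the theorem need an argument. Informally, a concept is specified by $d$ points, and each of them affects the union only when the other concepts leave it uncovered, which happens half of the time.

Sections 4 and 5 prove the lower bound, and Section 6 proves the upper bound.

## 3 Preliminaries

We write $(x)_j$ for the falling power and $\ln^+x$ for $\max(\ln x,0)$. Entropy $\mathrm H$, mutual information $\mathrm I$ and the binary entropy function $h$ are in natural units. Implied constants may depend on $d$. Besides the inequalities of Chernoff and Pinsker, we use the following facts.

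**Traces** [10, 14]. A class on a finite set has at most as many concepts as shattered sets. If it has VC dimension at most $d$ and lives on $N$ points, then adding a point to $Y$ increases the number of traces on $Y$ by at most $\Phi_{d-1}(N)$.

**Prediction** [8]. A class of VC dimension at most $d$ has a rule that, for any target concept and distribution, predicts the label of a fresh point from $r$ independent labeled points with error probability at most $2d/(r+1)$.

**Matrix Chernoff** [16, Theorem 1.1]. Let $A$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $w$. For $t\ge\mu:=\|\mathbb EA\|$, we have $\Pr[\|A\|\ge t]\le N(e\mu/t)^{t/w}$.

**Talagrand's inequality** [15]. Let $\mathcal A,\mathcal A'$ be events in a finite product space. Suppose that each $\omega\in\mathcal A$ has a nonnegative Euclidean unit vector $(m_i)$ such that $\sum_{i:\omega_i\ne\omega_i'}m_i\ge t$ for all $\omega'\in\mathcal A'$. Then $\Pr[\mathcal A]\Pr[\mathcal A']\le e^{-t^2/4}$.

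**Variational inequality.** For distributions $P,P_0$ and a function $F>0$, Jensen's inequality gives
$$\mathrm{KL}(P\,\|\,P_0)\ge\mathbb E_P\ln F-\ln\mathbb E_{P_0}F.\tag{1}$$

**Lemma 2.** *Let $\xi$ take values in a set $\Omega$ of size at most $\Phi$, with $\mathrm H(\xi\mid W)\ge\ln\Phi-D$. If $0\le\psi\le1$ and $\mathbb E\sum_{z\in\Omega}\psi(z,W)\le\delta\Phi$, where $0<\delta<1$, then*
$$\mathbb E\,\psi(\xi,W)\le\frac{D+1}{\ln(1/\delta)}.$$

*Proof.* Pad $\Omega$ to size $\Phi$, with $\psi=0$ on the new elements. Apply (1), where under $P_0$ the variable $\xi$ is uniform and independent of $W$. The divergence is at most $D$, and $F:=\delta^{-\psi}\le1+\psi/\delta$ has $P_0$-mean at most 2. □

## 4 Properties Required of the Construction

Fix $d\ge2$ and $0<\varepsilon<1$, and let $k$ be large. Put
$$L^*:=(d-1)\log k+d\log\log k+\beta_d,\qquad g:=\lfloor(\log k)^{1/4}\rfloor,\qquad w:=g^{400}.$$
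Let $q$ be the largest prime with $wq\le k(L^*-4\varepsilon)$, and set
$$N:=wq,\qquad L:=N/k,\qquad n:=q^d,\qquad\kappa_0:=(w/2)^d/d!.$$
The prime number theorem with its classical error term gives $L=L^*-4\varepsilon-o(1)$. Hence $w=\Theta(L^{100})$ and
$$\frac{en\kappa_0}{k}\,2^{-L}=(1+o(1))2^{4\varepsilon}\ge e^{2\varepsilon}.\tag{2}$$

Let $X:=\{1,\dots,w\}\times\mathbb F_q$. A **block** is the graph in $X$ of a polynomial of degree less than $d$. There are $n$ blocks, each of size $w$, and two distinct blocks share fewer than $d$ points. The points of a uniformly random block are uniform in their columns and pairwise independent.

Each block $B$ will receive a subset $H_B$, its **handle**, and a partition into $w/g$ ordered **chains** of length $g$. A **$B$-concept** is the union of $H_B$ with initial segments of at most $d$ chains of $B$. We seek a class $\mathcal C$ with these properties:

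1. All sets of size at most 1 belong to $\mathcal C$.
2. Every other member of $\mathcal C$ is a $B$-concept for some block $B$.
3. Every $S\subseteq X$ contains at most $k$ concepts that together cover all but at most $3k/L^2$ points of $S$.

Combining singletons with random sets that have small intersections is the plan of [6]. Ordering the points inside each block is related to the class of intervals in a projective plane studied in [2].

**Lemma 3.** *Under Properties 1 and 3, $\mathcal C^{k'}_\cup$ shatters $X$ for every $k'\ge k+3k/L^2$.*

*Proof.* Cover the points left over in Property 3 by singletons. □

**Lemma 4.** *Under Property 2, $\mathcal C$ has VC dimension at most $d$.*

*Proof.* Suppose that a set $Y$ of size $d+1$ is shattered. The trace $Y$ comes from a $B$-concept for some $B$. Each trace $Y\setminus\{y\}$ has $d\ge2$ points, all in $B$, so it too comes from a $B$-concept. It follows that $Y\cap H_B=\emptyset$, so $Y$ lies in $d$ chains. Some $y\in Y$ therefore precedes another point of $Y$ in a chain, and no $B$-concept has trace $Y\setminus\{y\}$. This is a contradiction. □

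## 5 The Construction

Set
$$\eta:=L^{-1/3},\qquad\theta:=L^{-9},\qquad\zeta:=L^{-22},\qquad\Delta:=k/q=w/L.$$
For $|a-\frac12|\le\eta$, define $p=p(a)$ by $(1-p)^\Delta=1-a$. Then $pw=(\ln2+o(1))L$. A **$p$-random** subset contains each available point independently with probability $p$.

Make the following choices independently for each block $B$. Let $a_B$ equal $\frac12-\eta$ or $\frac12+\eta$ with probability $1/L$ each, and $\frac12$ otherwise. Let $H_B$ be a $p(a_B)$-random subset of $B$. Independently, order $B$ uniformly at random and cut the ordering into chains.

Let $\mathcal C$ consist of the $B$-concepts for all blocks $B$ and the sets of size at most 1. Only Property 3 needs proof.

### 5.1 A covering lemma

Fix $S\subseteq X$ of size $\sigma N$, and fix $a$ and $p=p(a)$ as above. A block $B$ is **balanced** if $\bigl||B\cap S|-\sigma w\bigr|\le\zeta w$. A subset $F\subseteq B\cap S$ is **typical** for $B$ if $B$ is balanced and $\bigl||F|-p\sigma w/a\bigr|\le\eta L$. Typical sets have at most $2L$ points. We first analyze a simpler experiment.

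**Lemma 5.** *Suppose that each block, independently, is active with probability $\pi$ and, if active, offers a $p$-random subset of $B\cap S$. Let $K:=e\pi na^{\sigma L}/k$, and assume*
$$\ln K\ge\varepsilon,\qquad\ln K+\sigma L\ge L^{1/4}.$$
*If $k$ is large in terms of $d$ and $\varepsilon$, then with probability at least $1-4^{-N}$ some $k$ or fewer typical offers cover all but at most $3k/L^2$ points of $S$.*

The proof plants a solution, as in [1]. It then uses concentration to amplify a very small success probability, an idea that goes back to Frieze [7].

*Proof.* **Regular families.** For a family $J$ of blocks, let $\deg_J(x)$ count its members containing $x$. Call a family $\mathcal B$ of $k$ blocks **regular** if

- $|\deg_{\mathcal B}(x)-\Delta|\le\zeta\Delta$ for all $x$;
- at most $\zeta k$ of its blocks are unbalanced;
- $\sum_x\bigl|\deg_J(x)/\Delta-|J|/k\bigr|\le\zeta N$ for all $J\subseteq\mathcal B$.

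We claim that the set $\mathcal R$ of regular families has size at least $\frac12\binom nk$. Select each block independently with probability $k/n$. Exactly $k$ are selected with probability at least $1/(n+1)=e^{-O(L)}$, so failure probabilities $e^{-\Omega(L^2)}$ suffice. Chernoff's inequality handles the first condition. It also handles the second, since by Chebyshev's inequality the fraction of unbalanced blocks is at most $1/(4\zeta^2w)\le\zeta/2$.

For the third, put $z_B:=\mathbf 1_B-\mathbf 1_X/q$, so that $\|z_B\|^2\le w$. By pairwise independence, the average of $z_Bz_B^{\mathsf T}$ over all blocks has norm $1/q$. By the matrix Chernoff bound, the sum of $z_Bz_B^{\mathsf T}$ over the selected blocks has norm at most $wL^2$, except with probability $N(e/L^3)^{L^2}$. This norm bound gives $\|\sum_{B\in J}z_B\|^2\le wL^2|J|$ for all $J\subseteq\mathcal B$. By Cauchy–Schwarz, the sum in the third condition is at most $\sqrt{NwL^2k}/\Delta=NL^{3/2}/\sqrt w\le\zeta N$. The claim follows.

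**Planting.** Let $\omega=(\omega_B)$ list the states of the blocks. Let $E_{\mathcal B}$ be the event that all blocks of $\mathcal B$ are active and their offers cover $S$. For regular $\mathcal B$, since $K\ge1$,
$$\Pr[E_{\mathcal B}]=\pi^ka^{\sigma N}e^{O(\zeta N)}\ge e^{-O(N)}.\tag{3}$$
Define the planted law $\Pr^*$ by choosing $\mathcal B\in\mathcal R$ uniformly and then drawing $\omega$ conditioned on $E_{\mathcal B}$. Relative to its original law, $\omega$ has density
$$\Lambda(\omega):=\frac1{|\mathcal R|}\sum_{\mathcal B'\in\mathcal R}\frac{\mathbf 1[\omega\in E_{\mathcal B'}]}{\Pr[E_{\mathcal B'}]}\le e^{O(N)}.$$
Given $\omega$, each family has probability proportional to its term in this sum. Let $\mathcal B'$ be a second, independent draw from this conditional law. We will prove
$$\mathbb E^*|\mathcal B\cap\mathcal B'|\le3\theta k.\tag{4}$$
For $J\subseteq\mathcal B$, let $\Lambda_J$ be the part of $\Lambda$ contributed by families meeting $\mathcal B$ in exactly $J$. We have $\Pr^*[\Lambda<\theta]\le\theta$ and $\Lambda_J/\Lambda\le\sqrt{\Lambda_J/\Lambda}$, so
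$$\Pr{}^*\bigl[|\mathcal B\cap\mathcal B'|\ge\theta k\bigr]\le\theta+\theta^{-1/2}\,\mathbb E^*\sum_{J\subseteq\mathcal B,\ |J|\ge\theta k}\sqrt{\Lambda_J}.\tag{5}$$

**Overlaps.** For $t\in[0,1]$, put $\alpha(t):=1-(1-a)^t$. Let $r_t$ equal $1/a$ with probability $\alpha(t)/a$, and $\alpha(1-t)/a$ otherwise. Direct calculation gives
$$\mathbb Er_t=1+\Bigl(\frac{1-a}a\Bigr)^2\bigl((1-a)^{-t}-1\bigr)=a^{-t}+O(\eta\,t(1-t)).$$
The last estimate holds because the difference is smooth and vanishes when $t=0$, $t=1$ or $a=\frac12$. Also,
$$\operatorname{Var}\sqrt{r_t}=\frac{\alpha(t)}{a^2}\Bigl(1-\frac{\alpha(t)}a\Bigr)\bigl(1-\sqrt{\alpha(1-t)}\bigr)^2=\Omega(t(1-t)).$$
Subtracting, we obtain an absolute constant $c_0>0$ such that
$$\mathbb E\sqrt{r_t}\le a^{-t/2}e^{-c_0t(1-t)}.\tag{6}$$

Fix $\mathcal B$ and $J\subseteq\mathcal B$. Write $j:=|J|$, $t:=j/k$ and $t_x:=\min(1,\deg_J(x)/\Delta)$. Condition on the states of the blocks in $\mathcal B$, and let $U_J$ be the union of the offers from $J$. The other blocks retain their original law.

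If a regular $\mathcal B'$ meets $\mathcal B$ in $J$ and all its blocks are active, then $\mathcal B'\setminus J$ covers the points $x\in S$ independently, each with probability at most $\alpha(1-t_x)+\zeta$. The fraction of $\mathcal R$ containing $J$ is at most $2(k)_j/(n)_j$. By (3), the conditional mean of $\Lambda_J$ is therefore at most
$$\frac{2(k)_j}{(n)_j}\,\pi^{-j}a^{-\sigma N}e^{O(\zeta N)}\prod_{x\in S\setminus U_J}\bigl(\alpha(1-t_x)+\zeta\bigr).$$
Under the planted law given $\mathcal B$, the events $x\in U_J$ for $x\in S$ are independent and have probabilities $\alpha(t_x)/a+O(\zeta)$. Jensen's inequality, (6) and the regularity bound $\sum_x|t_x-t|\le\zeta N$ now yield
$$\mathbb E^*\bigl[\sqrt{\Lambda_J}\bigm|\mathcal B\bigr]\le\Bigl(\frac{(k)_j}{(n)_j\,\pi^ja^{\sigma Lj}}\Bigr)^{1/2}\exp\bigl(-c_0\sigma Nt(1-t)+O(\sqrt\zeta N)\bigr).$$
We have $\binom kj\le e^{kh(t)}$ and $(k)_j=\binom kjj!\le ek\,e^{kh(t)}(k/e)^j$. Moreover $(n)_j\ge n^je^{-O(\Delta^2)}$, because $k^2/n\le\Delta^2$. Since $\sqrt\zeta N=o(\theta k)$, the sets $J$ of size $j$ contribute at most
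$$\exp\Bigl(k\bigl[\tfrac32h(t)-\tfrac t2\ln K-c_0\sigma Lt(1-t)+o(\theta)\bigr]\Bigr)$$
to the expectation in (5).

Uniformly for $t\in[\theta,1]$, we have $h(t)\le O(t(1-t)\ln L)+o(t)$; the second term covers the range $t>1-\theta$. By hypothesis, $\frac14\ln K+c_0\sigma L=\Omega(L^{1/4})$. The bracket is thus at most $-\frac t4\ln K+o(t)\le-\varepsilon\theta/8$. The right side of (5) is then at most $2\theta$, which proves (4).

**Amplification.** Let $D(\mathcal B,\omega)$ count the points of $S$ missed by the typical offers from $\mathcal B$. Under the planted law given $\mathcal B$, the offer of $B\in\mathcal B$ contains the points of $B\cap S$ independently, with probabilities $(1+O(\zeta))p/a$. Its mean size is $O(L)$. If $B$ is balanced, the offer is atypical with probability $e^{-\Omega(L^{1/3})}$. Hence
$$\mathbb E^*D\le O(\zeta kL)+kw\,e^{-\Omega(L^{1/3})}=o(k/L^2).$$
Put $m_B(\omega):=\Pr^*[B\in\mathcal B\mid\omega]$, so that (4) reads $\mathbb E^*\sum_Bm_B^2\le3\theta k$. Let $\mathcal A$ consist of the $\omega$ with $\Lambda(\omega)>0$ for which
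$$\mathbb E^*[D\mid\omega]\le k/L^2\qquad\text{and}\qquad\sum_Bm_B(\omega)^2\le12\theta k.$$
Markov's inequality gives $\Pr^*[\mathcal A]\ge\frac12$. The bound on $\Lambda$ then gives $\Pr[\mathcal A]\ge e^{-O(N)}$.

Let $\mathcal A'$ be the event that the conclusion of the lemma fails. For $\omega\in\mathcal A$, $\omega'\in\mathcal A'$ and every $\mathcal B$,
$$D(\mathcal B,\omega)+2L\,\bigl|\{B\in\mathcal B:\omega_B\ne\omega'_B\}\bigr|>3k/L^2.$$
Averaging over $\mathcal B$ given $\omega$ shows that $\sum_{B:\omega_B\ne\omega_B'}m_B(\omega)\ge k/L^3$. By Talagrand's inequality,
$$\Pr[\mathcal A]\Pr[\mathcal A']\le\exp\Bigl(-\frac{k^2L^{-6}}{48\theta k}\Bigr)=e^{-NL^2/48}.$$
So $\Pr[\mathcal A']\le4^{-N}$ for large $k$. □

### 5.2 Verification of Property 3

Fix $S$. We will choose $a$, a number $\kappa$, and for each balanced block $B$ a $B$-concept $c_B$ that depends only on $S$ and the random choices for $B$. They will satisfy
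$$\Pr[c_B=F]\ge\kappa\,p^{|F|}(1-p)^{w-|F|}\quad\text{for every typical }F.\tag{7}$$
Put $\pi:=\kappa(1-p)^{(1-\sigma+\zeta)w}=\kappa(1-a)^{(1-\sigma+\zeta)L}$. If $\pi\le1$, then (7) lets us couple the construction with the experiment of Lemma 5, block by block, so that every typical offer is a concept. By (2),
$$K\ge(1-o(1))\,e^{2\varepsilon}\,\frac\kappa{\kappa_0}\bigl(2a^\sigma(1-a)^{1-\sigma}\bigr)^L.\tag{8}$$

**Case 1: $|\sigma-\frac12|\ge\eta$.** Take $a=\frac12\pm\eta$ on the same side of $\frac12$ as $\sigma$. Then (7) holds with $c_B:=H_B$ and $\kappa:=1/L$, and $\pi\le1$. We have
$$2a^\sigma(1-a)^{1-\sigma}\ge2e^{-h(a)}\ge e^{2\eta^2}.$$
Thus $\ln K\ge2L^{1/3}-O(\ln L)$, and Lemma 5 applies.

**Case 2: $|\sigma-\frac12|<\eta$.** Take $a=\frac12$. The **run** of a chain is its longest initial segment contained in $S$. Let $A_B$ be the union of the $d$ longest runs in $B$, with ties broken by the positions of the chains. Put $\lambda:=|A_B|\le dg$ and $c_B:=H_B\cup A_B$.

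Let $s:=|B\cap S|$. Given $\lambda$, the set $A_B$ is a uniform $\lambda$-point subset of $B\cap S$. A typical $F$ has size $2ps(1+O(\eta))$. Since $g\eta\to0$ and $g^2/L\to0$,
$$\Pr[c_B=F\mid\lambda,\ a_B=\tfrac12]=\frac{(|F|)_\lambda}{(s)_\lambda}\,p^{|F|-\lambda}(1-p)^{w-|F|}\ge(1-o(1))\,2^\lambda p^{|F|}(1-p)^{w-|F|}.$$

To estimate $\mathbb E2^\lambda$, specify $d$ chains and integer lengths $\ell_1,\dots,\ell_d\in[\sqrt g,g-1]$. These chains have exactly these run lengths with probability $(1+o(1))2^{-d-\sum\ell_i}$. Given that event, another run reaches length $\sqrt g$ with probability at most $w(2/3)^{\sqrt g}=o(1)$. Once such runs are excluded, different specifications give disjoint events. Therefore
$$\mathbb E2^\lambda\ge(1-o(1))\binom{w/g}d(g/2)^d=(1-o(1))\kappa_0.$$
So (7) holds with $\kappa=(1-o(1))\kappa_0$. Here $\pi\le\kappa_02^{-L/3}\le1$ and $\sigma L\ge L/3$, and (8) gives $\ln K\ge\varepsilon$. Lemma 5 applies again.

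All estimates are uniform in $S$. A union bound shows that Property 3 holds with probability at least $1-2^{-N}$.

Given a large $k'$, use $k:=\lfloor k'(1-4/\log^2k')\rfloor$. Then $k+3k/L^2\le k'$, so Lemmas 3 and 4 give
$$f(d,k')\ge kL=k'\bigl((d-1)\log k'+d\log\log k'+\beta_d-4\varepsilon-o(1)\bigr).$$
Since $\varepsilon$ is arbitrary, the lower bound in Theorem 1 follows.

## 6 The Upper Bound

The notation of Sections 4 and 5 is no longer in force. The next lemma saves a factor $2^d$ per concept over direct counting.

**Lemma 6.** *Fix $d\ge2$. Let $k\to\infty$ and $L:=N/k\to\infty$. Let $\mathcal C$ be a class of VC dimension at most $d$ on an $N$-point set $X$, with all concepts of size $O(L)$. Let $\mathcal F$ be a family of $2^{N-o(N)}$ sets, each a union of $k$ concepts but not of fewer. Then*
$$k!\,|\mathcal F|\le M^ke^{o(k)},\qquad\text{where }M:=(N/2)^d/d!.$$

The difficulty is that the other concepts might tend to avoid the points that specify a given concept. We bound the entropy gained in this way, and then show that the dependence needed to arrange it costs at least as much. The proof occupies Sections 6.1–6.4.

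### 6.1 A random representation and its cells

Suppose that $\ln(k!|\mathcal F|)\ge k(\ln M+\varepsilon)$ along a sequence, for some fixed $\varepsilon>0$. Write $\Phi:=\Phi_d(N)=(2^d+o(1))M$.

Number the concepts. For each member of $\mathcal F$, fix a representation by $k$ concepts whose numbers have the least sum. Let $S$ be uniform in $\mathcal F$, and let $c=(c_1,\dots,c_k)$ be its representation in uniformly random order. The tuple $c$ is exchangeable, and
$$\mathrm H(c)=\ln(k!|\mathcal F|)\ge k(\ln M+\varepsilon)\ge k\ln\Phi-dk.\tag{9}$$
Since $|\mathcal C|\le\Phi$, every index set $A$ with complement $\bar A$ satisfies
$$\mathrm H(c_A\mid c_{\bar A})\ge|A|\ln\Phi-dk,\qquad\mathrm I(c_A;c_{\bar A})\le dk.\tag{10}$$

For a set $R\subseteq X$, partition $\mathcal C$ into **cells** according to the trace on $R$, and let $Z_i$ be the cell of $c_i$. We can fix $R$ of size at most $r:=\lfloor N/\sqrt L\rfloor$ and a representative $\hat c(Z)\in Z$ of each cell so that
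$$\mathbb E|c_i\mathbin\triangle\hat c(Z_i)|\le4d\sqrt L.\tag{11}$$
Indeed, apply the prediction rule to $r$ uniform points, and fix a sample for which the predicted set has mean distance at most $2d\sqrt L$ from $c_1$. The prediction depends only on the cell. Replacing it by the nearest member of the cell at most doubles the distance.

Let $\operatorname{Sh}(Z)$ be the family of sets shattered by $Z$, and put $\Omega:=\{(Z,T):T\in\operatorname{Sh}(Z)\}$. Every such $T$ avoids $R$. If the cells that shatter $T$ realize all traces on $R'\subseteq R$, then $\mathcal C$ shatters $T\cup R'$. Consequently,
$$\text{at most }\Phi_{d-|T|}(|R|)\text{ cells shatter }T.\tag{12}$$
Summing (12) gives three facts:

- $|\Omega|\le\Phi$, by Vandermonde's identity.
- Only $o(\Phi)$ pairs in $\Omega$ have $|T|<d$.
- For $i=1,2$, only $O(N^{d-i})$ pairs have $T$ containing $i$ prescribed points.

Fix a large integer $m$. From now on, $o(\cdot)$ may depend on $m$. Constants in $O(\cdot)$ do not, provided $k$ is large in terms of $m$.

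Partition the indices into groups $A_1,\dots,A_m$ of size $b:=\lfloor k/(m+1)\rfloor$ and a remaining group $A_0$ containing 1. Put
$$E:=c_{\bar A_0},\qquad U:=\bigcup_{i\notin A_0}c_i,\qquad V_g:=\bigcup_{i\in A_g}\hat c(Z_i),\qquad V:=V_1\cup\dots\cup V_m.$$
Each $V_g$ has size $O(N/m)$. By (11), both $U\mathbin\triangle V$ and $S\mathbin\triangle(V_0\cup V)$ have mean size $o(N)$.

Given $c$, draw $E'$ afresh from the conditional law of $E$ given $Z_{A_0}$. Then $\mathrm I(c;E')=\mathrm I(Z_{A_0};E)\le dk$, so (10) gives $\mathrm H(c_{A_0}\mid E,E')\ge|A_0|\ln\Phi-2dk$. Subadditivity and symmetry yield the first of the bounds
$$\mathrm H(c_1\mid E,E')\ge\ln\Phi-2d(m+1),\qquad\mathrm H(c_1\mid c_{A_0\setminus\{1\}})\ge\ln\Phi-2d.\tag{13}$$
The second follows in the same way from (10) with $A=\{1\}\cup\bar A_0$.

### 6.2 Coverage probabilities

We remove correlations by conditioning on a random sample, following Montanari [9] and Raghavendra and Tan [12].

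Let $n_0:=\lceil NL^{-1/4}\rceil$. Independently of $(c,E')$, choose a length uniformly from $\{0,\dots,n_0-1\}$ and a sequence $Q$ of that many independent uniform points. Define
$$u_g(x):=\Pr[x\notin V_g\mid Q,V_g\cap Q],\qquad u:=u_1\cdots u_m.$$
Note that $\sum_x(1-u_g(x))=O(N/m)$ always. The function $u$ is determined by $(Q,E)$. Let $u'$ be obtained from $(Q,E')$ in the same way, and put $v:=\max(u',\frac12)$. For a cell $Z$, put
$$\tau(Z):=|\{T\in\operatorname{Sh}(Z):T\cap V=\emptyset\}|,\qquad\nu(Z):=\sum_{T\in\operatorname{Sh}(Z)}\prod_{x\in T}v(x).$$
Since $v\ge\frac12$ and $|Z|\le|\operatorname{Sh}(Z)|$, we have $|Z|\le2^d\nu(Z)$.

**Lemma 7.** *The following estimates hold:*
$$\mathbb E\sum_x|u(x)-v(x)|=o(N),\qquad\mathbb E\sum_x|2u(x)-1|=O(N/m),\qquad\mathbb E\sum_Z|\tau(Z)-\nu(Z)|=o(\Phi).$$

*Proof.* Let $\Theta:=(Q,V_0\cap Q,\dots,V_m\cap Q)$. We first show that
$$\mathbb E\sum_x\Bigl|\Pr\Bigl[x\notin\bigcup_{g\in\mathcal G}V_g\Bigm|\Theta,Y\Bigr]-\prod_{g\in\mathcal G}u_g(x)\Bigr|=o(N),\tag{14}$$
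uniformly over $\mathcal G\subseteq\{0,\dots,m\}$ and functions $Y$ of $c$ with $\mathrm H(Y)=O(r\ln L)$.

Put $W_g:=(Y,c_{\bar A_g})$, and let $x$ be an independent uniform point. The chain rule over the $n_0$ possible lengths of $Q$ gives
$$\mathrm I\bigl(\mathbf 1[x\notin V_g];W_g\bigm|x,Q,V_g\cap Q\bigr)\le\frac{\mathrm I(V_g;W_g)}{n_0}\le\frac{dk+\mathrm H(Y)}{n_0}=o(1).$$
By Pinsker's inequality, $\mathbb E[\chi\cdot(\mathbf 1[x\notin V_g]-u_g(x))]=o(1)$ uniformly over functions $\chi$ of $(x,Q,V_g\cap Q,W_g)$ with $|\chi|\le1$.

Multiply $\prod_{g\in\mathcal G}\mathbf 1[x\notin V_g]$ by the sign of the difference in (14), and replace the indicators by the $u_g(x)$ one at a time. At each replacement, the remaining factors form such a function $\chi$. This proves (14).

Next, $\mathrm H(S\mid\Theta)\ge\mathrm H(S)-(m+1)n_0=N\ln2-o(N)$. By subadditivity and Pinsker's inequality, $\mathbb E\sum_x|\Pr[x\notin S\mid\Theta]-\frac12|=o(N)$. Replace $S$ by $V_0\cup V$ and use (14) with constant $Y$. We find that $\rho:=|u_0u-\frac12|$ satisfies $\mathbb E\sum_x\rho(x)=o(N)$.

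The same holds for $\rho':=|u_0u'-\frac12|$, because $(Q,Z_{A_0},E')$ and $(Q,Z_{A_0},E)$ have the same law. The first two estimates of the lemma now follow from the pointwise bounds
$$|u-u'|\le4(\rho+\rho'),\qquad|u'-v|\le\rho',\qquad|u-\tfrac12|\le\rho+1-u_0.$$
For the first of these, consider separately $u_0\ge\frac14$ and $u_0<\frac14$.

In the third estimate, sets $T$ of size less than $d$ contribute $o(\Phi)$. For a set $T'$ of size $d-1$, let
$$P_{Z,T'}:=\{x\notin T':T'\cup\{x\}\in\operatorname{Sh}(Z)\}.$$
Order each $d$-point set in all $d!$ ways, and replace the factors $\mathbf 1[x\notin V]$ by $v(x)$ one at a time. This gives
$$\sum_Z|\tau(Z)-\nu(Z)|\le o(\Phi)+\sum_{T'}\sum_Z\Bigl|\,|P_{Z,T'}\setminus V|-\sum_{x\in P_{Z,T'}}v(x)\Bigr|.$$

Fix $T'$. By (12), the sets $P_{Z,T'}$ are disjoint and at most $r+1$ are nonempty. The list $Y$ of the numbers $|P_{Z,T'}\setminus V|$ thus has entropy at most $\ln\binom{N+r+1}{r+1}=O(r\ln L)$. Since these numbers are determined by $Y$,
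$$|P_{Z,T'}\setminus V|=\sum_{x\in P_{Z,T'}}\Pr[x\notin V\mid\Theta,Y].$$
By (14) and the first estimate, the inner sum over $Z$ has mean $o(N)$, uniformly in $T'$. There are at most $N^{d-1}$ choices of $T'$. □

### 6.3 The gain from uncovered points

Given all the variables defined so far, draw $T\in\operatorname{Sh}(Z_1)$ with probability $\prod_{x\in T}v(x)/\nu(Z_1)$. Put
$$\xi:=(Z_1,T),\qquad\Gamma:=(Q,Z_{A_0\setminus\{1\}}),\qquad\gamma:=2v-1\in[0,1],\qquad G:=\mathbb E\sum_{x\in T}\gamma(x).$$
Each value of $T$ is drawn with probability at most $2^d/|Z_1|$. So, for $W=(Q,E,E')$ or $W=\Gamma$,
$$\mathrm H(T\mid Z_1,W)\ge\mathbb E\ln|Z_1|-d\ge\mathrm H(c_1\mid Z_1,W)-d.$$
Together with (13), this gives
$$\mathrm H(\xi\mid Q,E,E')\ge\ln\Phi-O(m),\qquad\mathrm H(\xi\mid\Gamma)\ge\ln\Phi-3d.\tag{15}$$
Apply Lemma 2, using the first bound in (15), Lemma 7 and the facts about $\Omega$. We obtain
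$$\Pr[|T|<d]=o(1),\qquad\mathbb E\sum_{x\in T}|u(x)-v(x)|=o(1).\tag{16}$$

**Lemma 8.** $\mathrm H(Z_1\mid\Gamma)+\mathrm H(c_1\mid Z_1,\dots,Z_k)\le\ln M+G+o(1)$.

*Proof.* For $W\subseteq X$, let $\operatorname{Min}(W)$ contain the lowest-numbered concept with each trace on $R\cup(X\setminus W)$. This family grows as $W$ shrinks. We have $c_1\in\operatorname{Min}(U)$, since otherwise we could replace $c_1$ by a lower-numbered concept without changing $S$. Also,
$$|\operatorname{Min}(U)\setminus\operatorname{Min}(V)|\le|\operatorname{Min}(U\cap V)|-|\operatorname{Min}(V)|\le|V\setminus U|\,\Phi_{d-1}(N),$$
which has mean $o(\Phi)$.

Fix $\delta>0$. A cell with $\tau(Z)>(1+\delta)\nu(Z)$ has size at most $2^d|\tau(Z)-\nu(Z)|/\delta$. By Lemma 7, the mean total size of these cells is $o(\Phi)$.

Both exceptional families of concepts are determined by $(Q,E,E')$. Lemma 2 and (13) show that, with probability $1-o(1)$,
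$$c_1\in\operatorname{Min}(V)\qquad\text{and}\qquad\tau(Z_1)\le(1+\delta)\nu(Z_1).$$
The size of $Z_1\cap\operatorname{Min}(V)$ is the number of traces of $Z_1$ on $X\setminus V$, which is at most $\tau(Z_1)$. Thus, given $(Z_1,\dots,Z_k,Q,E')$, there are at most $(1+\delta)\nu(Z_1)$ possibilities for $c_1$ on the displayed event. Off that event there are at most $2^d\nu(Z_1)$.

The indicator of the event has entropy $o(1)$, and $(Q,E')$ is independent of $c$ given the cells. Since $\delta$ is arbitrary,
$$\mathrm H(c_1\mid Z_1,\dots,Z_k)\le\mathbb E\ln\nu(Z_1)+o(1).$$
The definition of $T$ gives
$$\mathbb E\ln\nu(Z_1)=\mathrm H(T\mid Z_1,\Gamma,E')+\mathbb E\sum_{x\in T}\ln v(x).$$
Adding $\mathrm H(Z_1\mid\Gamma)$ to the entropy on the right gives at most $\mathrm H(\xi\mid\Gamma)\le\ln\Phi$. Finally, $\ln v\le\gamma-\ln2$, so by (16) the last expectation is at most $G-d\ln2+o(1)$. □

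### 6.4 The cost of dependence

For $0\le j<m$, put $I_j:=\mathrm I(Z_1;Z_{A_1\cup\dots\cup A_j}\mid\Gamma)$. We estimate these quantities by exposing the groups in random order, a device familiar from [11].

**Lemma 9.** *There are numbers $\delta_m$, independent of $k$ and tending to 0 as $m\to\infty$, such that*
$$\frac1m\sum_{j=0}^{m-1}I_j\ge G-\delta_m-o(1).$$

*Proof.* Fix $j$ and put $s:=1-j/m$. Let $\Xi$ consist of $\xi$ and the values of $\gamma$ on $T$. Given $(Z_1,\Gamma)$, the variable $\Xi$ is independent of $E$; this is why $v$ was defined from the copy $E'$. Hence
$$I_j\ge\mathrm I(\Xi;Z_{A_1\cup\dots\cup A_j}\mid\Gamma).$$
Let $\mathbb E_0$ refer to the law in which $(\Gamma,\Xi)$ and $(\Gamma,E)$ keep their distributions, but $\Xi$ and $E$ are independent given $\Gamma$.

Put $T_0:=\{x\in T:\gamma(x)>s\}$. For a $j$-element set $P\subseteq\{1,\dots,m\}$, define
$$u_P:=\prod_{g\in P}u_g,\qquad y_P:=\max(2u_P-1,\,1/m),\qquad F_P:=\prod_{x\in T_0}\frac{y_P(x)}s.$$
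For $P=\{1,\dots,j\}$, inequality (1) gives
$$I_j\ge\mathbb E\ln F_P-\ln\mathbb E_0F_P.\tag{17}$$

For $x\in T_0$, both $y_P(x)$ and $\gamma(x)$ are at least $1/m$. Since $u_P\ge u$, it follows that $\ln y_P(x)\ge\ln\gamma(x)-2m|u(x)-v(x)|$. By (16),
$$\mathbb E\ln F_P\ge\mathbb E\sum_{x\in T}\ln^+\frac{\gamma(x)}s-o(1).\tag{18}$$

Under $\mathbb E_0$, the functions $u_1,\dots,u_m$ are exchangeable given $(\Gamma,\Xi)$. In computing $\mathbb E_0F_P$, we may therefore take $P$ to be a uniformly random $j$-element set.

Put $\varphi_g:=(1-u_g)u_1\cdots u_{g-1}$ for $1\le g\le m$. For independent events with probabilities $1-u_g$, this is the probability that the first one to occur has index $g$. That interpretation shows
$$\sum_g\varphi_g=1-u,\qquad u_P-u\le\sum_{g\notin P}\varphi_g,$$
and hence
$$y_P\le\frac1m+|2u-1|+\sum_{g\notin P}2\varphi_g.$$
Expand the product of this bound over $x\in T_0$. Any $\ell$ distinct indices all lie outside $P$ with probability at most $s^\ell$, and $\sum_g2\varphi_g\le1+|2u-1|$. Separating the terms with a repeated index, we find that the average of $\prod_{x\in T_0}y_P(x)$ over $P$ is at most $s^{|T_0|}+O(1/m+\psi(T))$, where
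$$\psi(T):=\sum_{x\in T}|2u(x)-1|+\sum_{\substack{x,x'\in T\\x\ne x'}}\ \sum_{g=1}^m\varphi_g(x)\varphi_g(x').$$

We have $\psi\le d^2$ and $\sum_x\varphi_g(x)=O(N/m)$. By Lemma 7 and the facts about $\Omega$, the sum of $\psi$ over $\Omega$ has mean
$$O(N^{d-1})\cdot O(N/m)+O(N^{d-2})\cdot m\cdot O(N/m)^2=O(\Phi/m).$$
Under $\mathbb E_0$, the entropy of $\xi$ given $(\Gamma,E)$ is at least $\ln\Phi-3d$, by (15). This deficit does not depend on $m$. Lemma 2 gives $\mathbb E_0\psi(T)=O(1/\ln m)$, and so
$$\mathbb E_0F_P\le1+O(s^{-d}/\ln m).\tag{19}$$

Use (17)–(19) when $s\ge s_0:=(\ln m)^{-1/(2d)}$, and use $I_j\ge0$ otherwise. For $\gamma\in[0,1]$, the function $s\mapsto\ln^+(\gamma/s)$ is nonincreasing and has integral $\gamma$ over $(0,1]$. Averaging over $j$ proves the lemma with
$$\delta_m=\ O\bigl((\ln m)^{-1/2}\bigr)+d\int_0^{s_0+1/m}\ln^+(1/s)\,ds.\qquad\square$$

*Proof of Lemma 6.* Reveal $c_{A_0}$, then the other cells group by group, and then the other concepts. For $i\in A_{j+1}$, exchangeability gives
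$$\mathrm H(Z_i\mid Z_{A_0\cup\dots\cup A_j})\le\mathrm H(Z_1\mid\Gamma)-I_j.$$
By Lemmas 8 and 9,
$$\begin{aligned}\mathrm H(c)&\le|A_0|\ln\Phi+b\sum_{j=0}^{m-1}\bigl(\mathrm H(Z_1\mid\Gamma)-I_j+\mathrm H(c_1\mid Z_1,\dots,Z_k)\bigr)\\&\le k\bigl(\ln M+O(1/m)+\delta_m+o(1)\bigr).\end{aligned}$$
For large $m$, this contradicts (9). □

### 6.5 Proof of Theorem 1

Let $N:=f(d,k)$, and restrict an extremal class to an $N$-point set shattered by its $k$-fold union. The lower bound and [3] give $N=\Theta(k\log k)$.

At most half of the subsets contain a concept with more than $\log(2\Phi_d(N))=O(\log k)$ points. Discard these subsets and these concepts. Among the remaining subsets, some family $\mathcal F$ of size at least $2^{N-1}/(k+1)$ consists of sets whose shortest representations all have the same length $j\le k$. From $|\mathcal F|\le\Phi_d(N)^j$ we get $j=\Omega(k)$.

Lemma 6 therefore applies with $j$ in place of $k$. Since $M\ge k$,
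$$2^N\le\frac{M^j}{j!}e^{o(k)}\le\frac{M^k}{k!}e^{o(k)}\le(eM/k)^ke^{o(k)}.$$
With $L=N/k$, this reads
$$L\le(d-1)\log k+d\log L+\log\frac e{2^dd!}+o(1).$$
As $L=O(\log k)$, we first deduce $L\le(d-1+o(1))\log k$. Substituting this into $d\log L$ gives
$$L\le(d-1)\log k+d\log\log k+\beta_d+o(1).$$
Together with Section 5, this proves Theorem 1. □

## 7 Discussion

Complementing every concept preserves VC dimension and exchanges unions with intersections. Theorem 1 therefore also holds for $k$-fold intersections.

The error term in Theorem 1 is for fixed $d$, but the leading term is uniform: $f(d,k)=(1+o(1))(d-1)k\log k$ as $k\to\infty$, uniformly over $d\ge2$. To see this, fix a large $d_0$ and use Theorem 1 for $d\le d_0^2$. For larger $d$, the tagged unions of [6, Lemma 4] give
$$f(d,k)\ge\lfloor d/d_0\rfloor f(d_0,k)\ge(1-2/d_0-o(1))\,dk\log k.$$
The count $2^N\le(eN/d)^{dk}$ gives $f(d,k)\le(1+o(1))dk\log k$ uniformly in $d$. Now let $d_0$ grow.

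We have not determined the linear term when $d$ grows with $k$, or the order of the $o(k)$ remainder. Our construction is random, and it would be interesting to match Theorem 1 explicitly. The saving of $dk$ in Section 6 uses the fact that a covered point stays covered. This fails for symmetric differences, and we do not know whether they attain the counting bound to within $o(k)$.
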